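# How many empirical frequencies does a Devroye–Lugosi theorem need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Scheffé rule selects one of two given densities from the empirical frequency of a single set. Berlinet and Vajda showed that, for a φ-divergence with a metric power, this rule turns an optimal error ε into an error of order at most $L_\phi^{-1}(\varepsilon)$ plus a sampling term. For the usual smooth divergences this order is $\sqrt\varepsilon$. We determine how far the bound can be improved by using the frequencies of $k$ arbitrary, possibly overlapping, sets. For every such divergence, and for sets fixed before sampling, the best large-sample guarantee is of exact order
$$\varepsilon\Big(1+\frac{\log(L_\phi^{-1}(\varepsilon)/\varepsilon)}{k\log 2k}\Big).$$
For divergences comparable to the squared Hellinger distance we also treat sets chosen adaptively and at random. Even when one of the two densities is the true one, the worst-case error from $n$ observations is then of exact order $n^{-1}(1+\log n/(k\log 2k))$. For these divergences, an oracle inequality with a bounded factor and a remainder of order $1/n$ therefore requires order $\log n/\log\log n$ frequencies, and this many suffice.

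**AMS subject classification:** 62G05, 62G10, 62B10.

**Key Words:** Selection of density estimates, Scheffé rule, Metric divergences, Counting queries, Minimax lower bounds.

## 1 Introduction and basic concepts

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on $\mathbb R^d$, and let $\mu_n$ be their empirical measure. Two candidate densities $p,q$ are given. They are nonrandom, or computed from independent data on which we condition. A selection $f_n^*\in\{p,q\}$ is judged by comparing its error $D_\phi(f_n^*,f)$ with the optimal error
$$\varepsilon_0=\min\{D_\phi(p,f),\,D_\phi(q,f)\},\qquad\text{where } D_\phi(f,g)=\int g\,\phi(f/g).$$

Throughout, $\phi\ge0$ is convex, $\phi(1)=0$, and $D_\phi$ is a *metric divergence*: $D_\phi^\pi$ is a metric for some $\pi>0$. Such a divergence is bounded, and we normalize its maximum to 1. The letters $c,C$ denote positive constants depending only on $\phi$, and $\asymp$ means equality up to such constants. The symbol $\log$ is the binary logarithm.

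The Scheffé rule of Devroye and Lugosi (2001) selects the candidate whose probability of $A=\{p>q\}$ is closer to $\mu_n(A)$. In total variation its error is at most $3\varepsilon_0$ plus a sampling term. For a general metric divergence, Theorem 1 of Berlinet and Vajda (2008) gives
$$D_\phi(f_n^*,f)\le C\Big[L_\phi^{-1}(\varepsilon_0)+\Big|\int_Af-\mu_n(A)\Big|\Big],\tag{1}$$
where $L_\phi(V)$ is the least divergence between densities at $L_1$-distance $V$.

Their Theorem 2 restores a bound linear in $\varepsilon_0$ by using $\mu_n$ on a whole σ-algebra that preserves $D_\phi(p,q)$. For strictly convex $\phi$ this σ-algebra must be sufficient, and the sampling term need not tend to zero. They identify its complexity as the main issue for applications. We ask how many values of $\mu_n$ are really needed, and what is lost with fewer.

A **$k$-set rule** is a possibly randomized selection that sees the sample only through $\mu_n(A_1),\dots,\mu_n(A_k)$, where the $A_i$ are Borel sets. The sets may overlap, and the frequencies of their intersections are not revealed. The rule is **fixed** if the sets depend only on $p,q,n$. In an **adaptive** rule, $A_i$ may also depend on the preceding frequencies and on an independent random seed.

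Put
$$\kappa=k\log 2k,\qquad \ell(\varepsilon)=\log\frac{L_\phi^{-1}(\varepsilon)}{2\varepsilon},\qquad G_k(\varepsilon)=\varepsilon\Big(1+\frac{\ell(\varepsilon)}{\kappa}\Big),\tag{2}$$
with $\ell(\varepsilon)=0$ for $\varepsilon>1$. There are two main results.

* For every metric divergence and for fixed $k$-set rules, $L_\phi^{-1}$ in (1) can be replaced by $G_k$, with a suitable sampling term. No smaller order is possible, however large the sample (Theorems 3 and 4).
* For divergences comparable to the squared Hellinger distance, even adaptive rules incur an error of order $G_k(1/n)$ on some pair with $f\in\{p,q\}$. Fixed rules attain this order (Theorems 2 and 4).

The closest earlier results concern partitions. Bhatt, Nazer, Ordentlich and Polyanskiy (2021) and Pensia, Jog and Loh (2023) showed that the best quantization into $M$ cells reduces a Hellinger-type divergence of size $\delta$ by a worst-case factor of order $1+\log(1/\delta)/M$. Their decomposition into dyadic levels and their multiscale examples are the models for ours. Kazemi, Pensia and Jog (2025) extended this to further divergences and to sequential quantizers, which process each observation once. Compton and Li (2026) used these results for minimum distance estimation in Hellinger distance.

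However, $k$ overlapping sets generate up to $2^k$ cells. The partition results therefore place the number of fixed sets needed for a bounded loss only between the orders $\log\log(1/\delta)$ and $\log(1/\delta)$. We show that it is of order $\log(1/\delta)/\log\log(1/\delta)$. Overlapping sets are thus strictly more efficient than partitions, while adaptivity brings no further gain in order.

With unrestricted access to the sample, a bounded factor in Hellinger distance is known to be achievable; see Baraud (2011). Lower bounds on such constant factors are due to Bousquet, Kane and Moran (2019) for total variation and to Modak, Balakrishnan and Suresh (2025) for Hellinger distance. We do not optimize constants here.

Section 2 constructs the difficult pair of candidates. Section 3 proves that counts reveal little beyond their expectations when the densities are close to uniform, and deduces the adaptive lower bound. Section 4 treats fixed rules. Three elementary lemmas are proved in the Appendix.

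## 2 Metric divergences and a difficult pair

We need the following properties. Below, $\Omega=[0,1]^d$, and a density written as $1+g$ is understood to vanish outside $\Omega$. The function $h_0$ equals $1$ on one half of $\Omega$ and $-1$ on the other.

**(i)** *Symmetric form.* A metric divergence satisfies $\phi(t)=t\phi(1/t)$ and $\phi(0)<\infty$; see Section 2 of Berlinet and Vajda (2008). Put
$$\psi(u)=(1+|u|)\,\phi\Big(\frac{1-|u|}{1+|u|}\Big),\qquad |u|\le1.$$
This function is even, continuous and convex. It increases strictly on $[0,1]$ from $0$ to $1$, and
$$D_\phi(p,q)=\int\frac{p+q}2\,\psi\Big(\frac{p-q}{p+q}\Big).\tag{3}$$
In particular, $D_\phi(1+uh_0,1-uh_0)=\psi(u)$. Together with Jensen's inequality, this gives $L_\phi(V)=\psi(V/2)$.

**(ii)** *Slope.* The function $\sigma(u)=\psi(u)/u$ is continuous and nondecreasing on $(0,1]$, with $\sigma(1)=1$. We set $\sigma(0)=0$. For $0<\varepsilon\le1$,
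$$\sigma(\psi^{-1}(\varepsilon))=2^{-\ell(\varepsilon)},\tag{4}$$
so $\ell$ is nonnegative and nonincreasing.

**(iii)** *Doubling.* With $\beta=2^{1/\pi}$, the triangle inequality gives
$$D_\phi(p,q)\le\beta\max\{D_\phi(p,f),D_\phi(f,q)\}.\tag{5}$$
For $0\le u\le1/2$, (3) yields $D_\phi(1\pm uh_0,1)\le\psi(2u/3)$. Hence $\psi(u)\le\beta\psi(2u/3)\le\beta^2\psi(u/2)$. With $K=\max\{\beta^2,1/\psi(1/4)\}\ge4$, it follows that
$$\psi(u)\le K\psi(u/2),\qquad \sigma(u)\le K\sigma(u/2),\qquad 0\le u\le1.\tag{6}$$
If $2^{-i}<u\le2^{1-i}$, then $\sigma(u)\ge K^{-i}$. Therefore
$$u\le2\sigma(u)^\gamma,\qquad\text{where }\gamma=1/\log K.\tag{7}$$

**(iv)** *Quadratic divergences.* We call $D_\phi$ *quadratic* if $\psi(u)\asymp u^2$, that is, if it is comparable to the squared Hellinger distance. In this case $\ell(\varepsilon)=\frac12\log(1/\varepsilon)+O(1)$ on $(0,1]$. All the divergences $\mathcal D_\alpha$, $\alpha\neq0$, used by Berlinet and Vajda are quadratic, including the Hellinger, Le Cam and Jensen–Shannon cases. For total variation, $\ell\equiv0$.

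The first example shows that (1) cannot be improved for the Scheffé rule itself. A similar example for Hellinger testing is in Proposition 2.7 of Pensia, Jog and Loh (2023).

**Example 1.** Let $0<t\le1/4$ and $b=(1-t)/2$. On four disjoint cells of unit volume, take
$$p=\big(t,0,b(1+t),b(1-t)\big),\quad q=\big(0,t,b(1-t),b(1+t)\big),\quad f=\big(t,0,b(1-2t),b(1+2t)\big).$$
The Scheffé set $A$ consists of the first and third cells. We have $\int_A(p+q)/2=1/2$ and $\int_Af=1/2-t/2+t^2<1/2$. So $q$ is selected with probability tending to one. By (3), $D_\phi(p,f)\le\varepsilon:=\psi(2t)$, whereas $D_\phi(q,f)\ge t=L_\phi^{-1}(\varepsilon)/4$.

The next lemma provides one pair that is difficult for all choices of $k$ sets. From now on,
$$\tau=2^{-18\kappa},\qquad A_0=\Omega,$$
and the functions $h,w$ vanish outside $\Omega$.

**Lemma 1.** There are constants $C_0,c_0>0$, depending only on $\phi$, with the following property. If $\ell(\varepsilon)\ge C_0\kappa$, there is a function $h$ with $\int h=0$, $|h|\le\tau/2$ and
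$$D_\phi(1+h,1-h)\ge\max\{2\beta\varepsilon,\ c_0G_k(\varepsilon)\},\tag{8}$$
such that for any Borel sets $A_1,\dots,A_k$ some function $w$ satisfies
$$|w|\le\tau,\qquad\int\psi(w)\le\varepsilon,\qquad\int_{A_i}w=\int_{A_i}h\quad(0\le i\le k).\tag{9}$$

**Proof.** Put $J=\lfloor\ell(\varepsilon)/2\rfloor$ and $\eta=\varepsilon/(128K\kappa)$. By (4), for $J<j\le2J$ we can choose $u_j\in[\psi^{-1}(\varepsilon),1]$ with $\sigma(u_j)=2^{-j}$. The $u_j$ decrease, so $\psi(u_{j+1})\le\psi(u_j)/2$. Since $\psi(u_{2J})\ge\varepsilon$,
$$\sum_j\eta/\psi(u_j)\le2\eta/\varepsilon\le1.$$

Choose disjoint sets $B_j\subset\Omega$ of volumes $\eta/\psi(u_j)$. Let $h=u_j$ on half of $B_j$, $h=-u_j$ on the other half, and $h=0$ outside these sets. By (3) and (7),
$$D_\phi(1+h,1-h)=\eta J,\qquad |h|\le2^{1-\gamma J}.$$
For large $C_0$ this gives (8) and $|h|\le\tau/2$.

Let $\mathcal W$ be the set of functions on $\Omega$ satisfying the first two conditions in (9). It is convex, closed and bounded in $L_2(\Omega)$, hence weakly compact. Its image under $w\mapsto(\int_{A_i}w)_{0\le i\le k}$ is therefore compact and convex.

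Suppose that (9) has no solution. Separation then gives a function $T=\sum_{i=0}^k a_i\mathbf 1_{A_i}$ on $\Omega$ with $\int Th>\sup_{\mathcal W}\int Tw\ge0$. After rescaling $T$,
$$\int Th=\varepsilon>\int Tw\qquad\text{for all }w\in\mathcal W.\tag{10}$$

Let $F=\bigcup_j\big(B_j\cap\{|T|>K2^{-j}\}\big)$. Let $t_j$ be the largest value of $|T|$ not exceeding $K2^{-j}$, or $0$ if there is none. Then
$$\int_{B_j\setminus F}|Th|\le\eta\,2^jt_j.$$
The indices $j$ with $t_j\in[2^i,2^{i+1})$ satisfy $2^{i+j}\le K$, so together they contribute at most $4K\eta$. By Lemma A1(a), at most $16\kappa$ integers $i$ occur. Hence
$$\int_{\Omega\setminus F}|Th|\le64K\kappa\eta=\varepsilon/2,\qquad\text{and so}\qquad\int_F|Th|\ge\varepsilon/2.$$

Put $w_0=2|h|\operatorname{sign}(T)\mathbf 1_F$ and $I=\int Tw_0\ge\varepsilon$. On $F\cap B_j$, (6) gives $\psi(w_0)\le K2^{-j}u_j\le|Th|$. Thus $\int\psi(w_0)\le I/2$. By convexity, $w=(\varepsilon/I)w_0$ belongs to $\mathcal W$. But $\int Tw=\varepsilon$, which contradicts (10). ∎

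## 3 Adaptive selection rules

Lemma 1 controls only the expectations of the frequencies. A rule may also exploit their fluctuations or the arithmetic of the exact counts, and an adaptive rule examines the same sample repeatedly. The next theorem shows that none of this helps for densities close to uniform. It holds for every sample size.

**Theorem 1.** Let $g$ be a function on $\Omega$ with $\int g=0$ and $|g|\le2\tau$. Consider an adaptive $k$-set rule. Suppose that for every list $A_1,\dots,A_k$ that it can produce, there is a function $w$ with
$$|w|\le\tau,\qquad n\int w^2\le\frac1{200},\qquad\int_{A_i}w=\int_{A_i}g\quad(0\le i\le k).\tag{11}$$
Let $P_\pm$ denote probabilities when the sample has density $1\pm g$. Then
$$P_+(\text{the rule selects }q)+P_-(\text{the rule selects }p)\ge1/2.\tag{12}$$

**Proof.** By conditioning on the seed, we may assume that the rule is deterministic. Let $P_0$ correspond to the uniform density on $\Omega$.

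*Step 1: the law of the counts.* The vector of answers $y=(n\mu_n(A_i))_{1\le i\le k}$ determines the sets $A_i$. These divide $\Omega$ into at most $2^k$ atoms $a$ of positive volume $m_a$; null atoms are ignored. Put $\lambda_a=nm_a$ and $N_a=n\mu_n(a)$. Fix one $w$ for each $y$, and let $g_a,w_a$ be the averages of $g,w$ over $a$. Let $W$ be the incidence matrix of $A_0,\dots,A_k$ against the atoms.

Fix $y$ and a nonnegative integer vector $N$ with $WN=(n,y)$. If the atoms determined by $y$ receive the counts $N$, then induction on the queries shows that the answers are $y$. Consequently,
$$P_\pm(y,N)=n!\prod_a\frac{\big(m_a(1\pm g_a)\big)^{N_a}}{N_a!},\qquad P_0(y,N)=n!\prod_a\frac{m_a^{N_a}}{N_a!}.\tag{13}$$

*Step 2: typical counts.* For the atoms generated by the first $i$ sets, write
$$\chi_i^2=\sum_a\frac{(N_a-\lambda_a)^2}{\lambda_a},\qquad S_i=\sum_a\frac{N_a}{\lambda_a}.$$
Work under $P_0$, and condition on the first $i$ answers and on the counts in these atoms. As in Step 1, this amounts to conditioning on the counts in a fixed partition, and it determines $A_{i+1}$.

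Suppose $A_{i+1}$ occupies a fraction $\theta\in(0,1)$ of an atom $a$. The count $N'$ in that part is binomial with parameters $N_a,\theta$. The split increases $\chi_i^2$ by
$$\frac{(N'-\theta N_a)^2}{\theta(1-\theta)\lambda_a},$$
which has conditional mean $N_a/\lambda_a$. Each of the two parts contributes a term of conditional mean $N_a/\lambda_a$ to $S_{i+1}$. Therefore
$$E_0S_{i+1}\le2E_0S_i,\qquad E_0\chi_{i+1}^2\le E_0\chi_i^2+E_0S_i.$$
Since $S_0=1$ and $\chi_0^2=0$, we get $E_0\chi_k^2<2^k$. Call $(y,N)$ *typical* if $\chi_k^2\le H:=20\cdot2^k$. Typical pairs have $P_0$-probability at least $0.95$.

*Step 3: a shift that preserves the answers.* By (11), the vector $x_a=\lambda_a(g_a-w_a)$ satisfies $Wx=0$ and $|x_a|\le3\tau\lambda_a$. Lemma A2 gives an integer vector $z$, depending only on $y$, such that
$$Wz=0,\qquad|z_a|\le3\tau\lambda_a,\qquad(z_a-x_a)^2\le3\tau\lambda_a\Delta,\qquad\text{where }\Delta=2^k(k+1)!.$$
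For typical $(y,N)$ we estimate
$$Q=\sum_{a:N_a>0}\frac{(z_a-N_ag_a)^2}{N_a}.$$

If $\lambda_a<4H$, then $|z_a|\le12\tau H<1$, so $z_a=0$. Also $N_a\le\lambda_a+\sqrt{H\lambda_a}\le6H$. Such an atom contributes at most $24H\tau^2$ to $Q$.

If $\lambda_a\ge4H$, then $N_a\ge\lambda_a/2\ge|z_a|$. Since
$$z_a-N_ag_a=(z_a-x_a)-\lambda_aw_a-(N_a-\lambda_a)g_a,$$
such an atom contributes at most
$$6\Big[3\tau\Delta+\lambda_aw_a^2+4\tau^2\frac{(N_a-\lambda_a)^2}{\lambda_a}\Big].$$

Now sum over the atoms, using $\sum_a\lambda_aw_a^2\le n\int w^2$ and $4^k(k+1)!\le2^{3\kappa}$. This gives
$$Q\le0.03+18\tau2^k\Delta+48\tau^2H2^k\le0.03+500\,\tau\,2^{3\kappa}<0.05.$$

*Step 4: the affinity.* For typical $(y,N)$, both $N+z$ and $N-z$ are nonnegative and produce the answers $y$. By (13) and Lemma A3,
$$\frac{P_+(y,N+z)\,P_-(y,N-z)}{P_0(y,N)^2}=\prod_a\frac{N_a!^2\,(1+g_a)^{N_a+z_a}(1-g_a)^{N_a-z_a}}{(N_a+z_a)!\,(N_a-z_a)!}\ge e^{-3Q}.$$
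For each $y$, the maps $N\mapsto N\pm z$ are injective. The Cauchy–Schwarz inequality therefore yields
$$\rho:=\sum_y\sqrt{P_+(y)P_-(y)}\ge\sum_{(y,N)\text{ typical}}\sqrt{P_+(y,N+z)P_-(y,N-z)}\ge0.95\,e^{-0.075}>\frac{\sqrt3}2.$$
The probabilities under $P_+$ and $P_-$ of any event determined by $y$ differ by at most $\sqrt{1-\rho^2}<1/2$. This proves (12). ∎

The first lower bound now follows. It involves no misspecification.

**Theorem 2.** Let $D_\phi$ be a quadratic metric divergence. For all $n,k\ge1$ there are densities $p,q$ with
$$D_\phi(p,q)\ge\frac cn\Big(1+\frac{\log n}{k\log2k}\Big)\tag{14}$$
such that every adaptive $k$-set rule selects the wrong density with probability at least $1/4$, either under $f=p$ or under $f=q$.

**Proof.** Choose $b\in(0,1]$ with $\psi(u)\ge bu^2$, and put $\varepsilon=b/(200n)$. By (iv), $G_k(\varepsilon)$ has the order of the right side of (14).

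If $\ell(\varepsilon)\ge C_0\kappa$, take $p=1+h$ and $q=1-h$ from Lemma 1. Then (8) gives (14). Moreover, (9) implies (11) with $g=h$, so Theorem 1 applies.

Otherwise $G_k(\varepsilon)\le(1+C_0)\varepsilon$. Take $p,q=1\pm uh_0$ with $\psi(u)=\varepsilon$. Then (14) holds and $nu^2\le1/200$. The laws of the entire sample have affinity $(1-u^2)^{n/2}\ge1-nu^2>\sqrt3/2$, so (12) holds for every selection. ∎

## 4 Fixed selection rules

For fixed rules there is a second obstruction. It applies to every metric divergence and does not disappear as the sample grows.

**Theorem 3.** Let $D_\phi$ be a metric divergence, $k\ge1$ and $0<\varepsilon\le1$. There are densities $p,q$ such that, for every $n$ and every fixed $k$-set rule, some density $f$ satisfies
$$\varepsilon_0\le\varepsilon\qquad\text{and}\qquad P_f\big\{D_\phi(f_n^*,f)\ge c\,G_k(\varepsilon)\big\}\ge1/4.$$

**Proof.** If $\ell(\varepsilon)<C_0\kappa$, then $G_k(\varepsilon)\le(1+C_0)\varepsilon$. It suffices to take $p=q$ and $f$ with $D_\phi(p,f)=\varepsilon$.

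Otherwise take $p=1+h$ and $q=1-h$ from Lemma 1. Let $w$ satisfy (9) for the sets of the rule, and put
$$g=h-w,\qquad f_\pm=1\pm g.$$
The functions $f_\pm$ are densities. Since $f_++p\ge1$ on $\Omega$, (3) and convexity give
$$D_\phi(p,f_+)\le\tfrac12\int\psi(w)\le\varepsilon.$$
Likewise $D_\phi(q,f_-)\le\varepsilon$. By (5) and (8), both $D_\phi(q,f_+)$ and $D_\phi(p,f_-)$ are at least $c_0G_k(\varepsilon)/\beta$.

Finally, $|g|\le2\tau$ and $\int_{A_i}g=0$ for $0\le i\le k$. So (11) holds for every $n$, with the zero function in place of $w$. By (12), one of $f_+,f_-$ has the required property. ∎

One rule attains both lower bounds. To describe its sampling term, put
$$r(x)=x\sup_{\sqrt x\le u\le1}\frac{\psi(u)}{u^2}\quad(0<x\le1),\qquad r(x)=x\quad(x>1).$$
On $(0,1]$ we always have $x\le r(x)\le\sqrt x$. For quadratic divergences, $r(x)\asymp x$.

**Theorem 4.** Let $D_\phi$ be a metric divergence. For every $k\ge1$ and every pair $p,q$ there is a fixed $k$-set rule, with sets not depending on $n$, such that for all $f$, $n$ and $t>0$,
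$$P_f\Big\{D_\phi(f_n^*,f)\le C\,G_k\big(\varepsilon_0+r(t/n)\big)\Big\}\ge1-e^{-t}.\tag{15}$$

**Proof.** We may assume that $D:=D_\phi(p,q)>0$ and $x:=t/n\le1$. Put $m=(p+q)/2$ and $u=(p-q)/(p+q)$, with $u=0$ where $m=0$. For a set $E$, write $D_E=\int_Em\,\psi(u)$.

*Step 1: the rule.* For $j\ge0$, let
$$E_j=\{2^{-j}\le\sigma(|u|)<2^{1-j}\}.$$
The number $u_*=\psi^{-1}(D)/2$ satisfies $\psi(u_*)\le D/2$ and $\sigma(u_*)\ge2^{-\ell(D)}/K$. With $J=\lceil\ell(D)+\log K\rceil$, the sets $E_0,\dots,E_J$ therefore cover $\{|u|\ge u_*\}$, and $\sum_{j\le J}D_{E_j}\ge D/2$.

We shall choose $E\subset\bigcup_{j\le J}E_j$ so that
$$D\le C\big(1+\ell(D)/\kappa\big)D_E\tag{16}$$
and so that
$$T=\operatorname{sign}(u)\sum_{j\le J}2^{-j}\mathbf 1_{E\cap E_j}$$
is a linear combination of at most $k$ indicators.

If $k<6$, let $E$ be the one of the $2(J+1)$ sets $E_j\cap\{\pm u>0\}$ with the largest $D_E$.

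If $k\ge6$, let $s$ be the largest integer with $2\nu\le k$, where $\nu=\binom{3s}s$. Since $\binom{3s+3}{s+1}\le7\nu$ and $\nu\le8^s$, we have $s\nu\ge\kappa/112$. Divide $\{0,\dots,J\}$ into $\lceil(J+1)/s\rceil$ blocks of at most $s$ consecutive integers. Keep the $\nu$ blocks with the largest contributions to $D$, or all blocks if there are fewer. Let $E$ be the union of the corresponding $E_j$. Then (16) holds.

On a kept block with largest index $j'$, the values of $T$ are multiples of $2^{-j'}$ by integers of modulus at most $2^{s-1}$. By Lemma A1(b), all values of $T$ are subset sums of one list $a_1,\dots,a_k$. Fix a representation of each value. Let $A_i$ be the set of points at which the representation of $T$ uses $a_i$. Then $T=\sum_ia_i\mathbf 1_{A_i}$.

In both cases,
$$f_n^*=\begin{cases}p&\text{if }\int T\,d\mu_n\ge\int Tm,\\ q&\text{otherwise}\end{cases}$$
is a fixed $k$-set rule. Since $\sigma(|u|)/2\le|T|\le\sigma(|u|)$ on $E$,
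$$\int T(p-m)=\int T(m-q)\ge D_E/2.\tag{17}$$

*Step 2: the bias.* Assume that $\varepsilon_0=D_\phi(p,f)$; the other case is symmetric. Put $v=|f-p|/(f+p)$. At points of $E$ where $|f-p|\le m|u|/8$, we have $|T||f-p|\le m\psi(u)/8$.

At the other points of $E$, the inequality $f+p\le|f-p|+4m$ gives $v\ge|u|/33$. By (6), it follows that $|T||f-p|\le K^6\sigma(v)|f-p|=K^6(f+p)\psi(v)$. Hence
$$\int|T||f-p|\le D_E/8+2K^6\varepsilon_0.\tag{18}$$

*Step 3: the fluctuations.* Write $r=r(x)$ and $\varepsilon=\varepsilon_0+r$. Note that $r\ge\max\{x,\psi(\sqrt x)\}$. Treating $|u|\ge\sqrt x$ and $|u|<\sqrt x$ separately gives
$$x\,\sigma(|u|)^2\le r\psi(u)+r^2.$$
Using $p\le2m$, $|T|\le1$ and (18), we obtain
$$x\int fT^2\le2(rD_E+r^2)+r\int|T||f-p|\le Cr(D_E+\varepsilon).$$
By Bernstein's inequality, with probability at least $1-e^{-t}$,
$$\int Tf-\int T\,d\mu_n\le\Big(2x\int fT^2\Big)^{1/2}+x\le D_E/8+C\varepsilon.$$
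On this event, (17) and (18) give, for a constant $C_1$,
$$\int T\,d\mu_n-\int Tm\ge D_E/4-C_1\varepsilon.$$

If $D_E>4C_1\varepsilon$, the better candidate is selected on this event. Suppose instead that $D_E\le4C_1\varepsilon$. Either $D\le\varepsilon$, or $\ell(D)\le\ell(\varepsilon)$ and (16) applies. In both cases $D\le CG_k(\varepsilon)$. By (5), both candidates then have error at most $CG_k(\varepsilon)$. ∎

The first corollary identifies the criteria for which finitely many fixed sets give an inequality of Devroye–Lugosi type.

**Corollary 1.** Let $D_\phi$ be a metric divergence and $k\ge1$. The following are equivalent.

(a) There is a constant $R$ such that every pair $p,q$ admits a sequence of fixed $k$-set rules with
$$\limsup_{n\to\infty}\ \sup_f\big[E_fD_\phi(f_n^*,f)-R\varepsilon_0\big]\le0.$$

(b) $D_\phi(f,g)\asymp\int|f-g|$ for all densities $f,g$.

**Proof.** By (3) and (4), condition (b) is equivalent to $\sigma(0+)>0$, and hence to boundedness of $\ell$. If $\ell$ is bounded, integrating (15) gives $E_fD_\phi(f_n^*,f)\le C(\varepsilon_0+n^{-1/2})$. If $\ell$ is unbounded, choose $\varepsilon$ with $cG_k(\varepsilon)/4>R\varepsilon$ and apply Theorem 3. ∎

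The second corollary gives the exact orders in the quadratic case.

**Corollary 2.** Let $D_\phi$ be a quadratic metric divergence. The following hold both for fixed and for adaptive $k$-set rules.

(a) Let $R_{n,k}$ be the infimum of the numbers $R$ for which every pair $p,q$ admits a rule with $E_fD_\phi(f_n^*,f)\le R(\varepsilon_0+1/n)$ for all $f$. Then
$$R_{n,k}\asymp1+\frac{\log n}{k\log2k}.$$
In particular, $R_{n,k_n}$ is bounded if and only if $\liminf_{n\to\infty} k_n\log\log n/\log n>0$.

(b) Let $0<\delta\le1$. The least sample size at which every pair with $D_\phi(p,q)\ge\delta$ can be tested, with both error probabilities at most $1/5$, is of order
$$\frac1\delta\Big(1+\frac{\log(1/\delta)}{k\log2k}\Big).$$

**Proof.** Put $\Lambda_n=1+(\log n)/\kappa$. For $t\ge1$, the error bound in (15) is at most $C\Lambda_n(\varepsilon_0+t/n)$. Integrating over $t$ gives the upper bound in (a), and Theorem 2 gives the lower bound.

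For (b), take $t=2$ and $\varepsilon_0=0$. This shows that $C\Lambda_n/n<\delta$ is sufficient. By Theorem 2, $c\Lambda_n/n<\delta$ is necessary. Solving these inequalities for $n$ gives the stated order. ∎

**Example 2.** Consider a rule that uses $\mu_n$ on a nonrandom algebra with $k+1$ atoms. The divergence selection rule of Berlinet and Vajda is of this kind whenever its σ-algebra is finite. Such a rule is a fixed rule with $k$ *disjoint* sets.

For this class, Theorems 3 and 4 hold with $\kappa$ replaced by $k$. Three changes are needed.

* In Lemma 1, the function $T$ has at most $k+1$ values, which replaces Lemma A1(a).
* In Theorem 3, the counts have the same multinomial law under $f_+$ and $f_-$, which replaces Theorem 1.
* In Theorem 4, $E$ is the union of the best $k$ of the sets $E_j\cap\{\pm u>0\}$.

As $\ell(\varepsilon)\to\infty$, a bounded loss at error level $\varepsilon$ thus takes order $\ell(\varepsilon)$ disjoint sets, but only order $\ell(\varepsilon)/\log\ell(\varepsilon)$ overlapping ones.

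## 5 Appendix

Part (a) of the first lemma is known; see Goemans' lemma in Radzik (1998), and Moulton (2001), whose counting argument we follow. An example showing that its order is sharp is attributed to Goldmann by Goemans, Gupta and Jaillet (2017). Part (b) adapts the inclusion–exclusion idea of Lindström's (1965) coin-weighing construction.

**Lemma A1.** (a) For any reals $a_0,\dots,a_k$, the moduli of their subset sums meet at most $16\kappa$ of the intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$.

(b) Let $s\ge1$ and $\nu=\binom{3s}s$. For any reals $b_1,\dots,b_\nu$, there is a list of at most $2\nu$ reals whose subset sums include all $jb_i$ with $j\in\mathbb Z$, $|j|\le2^{s-1}$.

**Proof.** (a) Suppose that $M$ intervals are met. Taking every second one gives $m\ge M/2$ subset sums, each more than twice the preceding one in modulus. These $m$ numbers have $2^m$ distinct subset sums, all of the form $\sum z_ia_i$ with $z_i\in\{0,\dots,m\}$. Hence $m\le2k\log(m+1)$.

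This inequality fails at $m=8\kappa$, because $8\kappa+1\le9k^2<(2k)^4$. Since $m/\log(m+1)$ is increasing, $m<8\kappa$.

(b) Index the given numbers as $b_S$ by the $s$-element subsets $S$ of $\{1,\dots,3s\}$. For subsets $U$ with $|U|\le s$, put
$$a_U=(-1)^{s-|U|}\sum_{S\supset U}b_S.$$
There are at most $2\nu$ such $U$, because $\binom{3s}{i-1}\le\frac12\binom{3s}i$ for $i\le s$. For $R\subset S$,
$$\sum_{U:\,U\cap S=R}a_U=(-1)^{s-|R|}b_S.$$
Indeed, for $S'\ne S$ the terms containing $b_{S'}$ cancel in pairs when a fixed element of $S'\setminus S$ is added to or removed from $U$. For fixed $S$, different $R$ use disjoint families of $U$. Each sign occurs for $2^{s-1}$ choices of $R$, which proves the claim. ∎

The next lemma uses the rounding argument of Cook, Gerards, Schrijver and Tardos (1986).

**Lemma A2.** Let $W$ be a zero–one matrix with $k+1$ rows and at most $2^k$ columns, and let $Wx=0$. There is an integer vector $z$ with $Wz=0$ such that each $z_a$ lies between $0$ and $x_a$, and $|x_a-z_a|\le2^k(k+1)!$.

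**Proof.** Say that $v$ *conforms* to $x$ if $v_ax_a>0$ whenever $v_a\ne0$. If $x\ne0$, choose a nonzero conforming kernel vector $v$ with minimal support. Every kernel vector supported within the support of $v$ is proportional to $v$. Otherwise we could move from $v$ along that vector, in a suitable direction, until a coordinate first vanishes, contradicting minimality.

By Cramer's rule, $v$ can therefore be scaled to have integer entries of modulus at most $(k+1)!$. Subtract from $x$ the largest multiple of $v$ that leaves a conforming vector. This reduces the support.

Repeating the step gives $x=\sum_lt_lv^{(l)}$ with at most $2^k$ terms, where $t_l\ge0$ and the $v^{(l)}$ are conforming integer kernel vectors with the same bound. Take $z=\sum_l\lfloor t_l\rfloor v^{(l)}$. ∎

**Lemma A3.** For integers $N\ge1$ and $|z|\le N$, and for real $|\theta|\le1/2$,
$$\frac{N!^2\,(1+\theta)^{N+z}(1-\theta)^{N-z}}{(N+z)!\,(N-z)!}\ge\exp\Big(-\frac{3(z-N\theta)^2}N\Big).$$

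**Proof.** The sequence $b_j=j^j/j!$, with $b_0=1$, has increasing ratios $b_{j+1}/b_j$. Hence $b_{N+z}b_{N-z}\ge b_N^2$. With $\zeta=z/N$, the natural logarithm of the left side is therefore at least
$$-N\Big[(1+\zeta)\ln\frac{1+\zeta}{1+\theta}+(1-\zeta)\ln\frac{1-\zeta}{1-\theta}\Big]\ge-\frac{2N(\zeta-\theta)^2}{1-\theta^2},$$
where we used $\ln t\le t-1$. It remains to note that $2/(1-\theta^2)\le3$. ∎
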